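# How Much Distribution Mismatch Can Multi-Task Reinforcement Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. (2021) prove that decentralized policy gradient finds an optimal common policy for $N$ tasks if a certain ratio of state visitation probabilities is equal across the tasks. They ask whether this assumption can be relaxed. We let the ratios differ by a factor $\kappa$ and determine the cost. On a common state space, the best fraction of the optimal value that can be guaranteed in polynomial time is exactly $1/\kappa$, unless P = NP. When the state spaces only overlap, the best fraction is $N^{-\Theta(1-1/\kappa)}$, so no constant guarantee survives for any $\kappa>1$. The positive results come from a sequence of linear programs, and their ratios do not depend on the discount factors. Policy gradient has no such guarantee: for every $\kappa>1$, it can remain forever at an arbitrarily small fraction of the optimum on two tasks with four states.

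## 1 INTRODUCTION

In multi-task reinforcement learning (MTRL), one stationary policy must serve several Markov decision processes (MDPs). The sum of their values can have poor local maxima. Zeng et al. (2021) trace this difficulty to the ratio $d_i^{\pi^*}(s)/d_i^{\pi}(s)$, which compares how often task $i$ visits state $s$ under the optimal and the current policy. Their Assumption 2 requires this ratio to be the same for all tasks containing $s$. Under that assumption their algorithm reaches the global optimum, even if the tasks have different state spaces.

An exact equality is fragile, and the authors leave its relaxation open. We study the natural relaxation in which the ratios agree within a factor $\kappa\ge1$, called the *mismatch*.

**Main Contributions**

- On a common state space, we compute a policy with a $(1-\epsilon)/\kappa$ fraction of the optimal value in polynomial time. We prove that achieving $1/\kappa+\epsilon$ is NP-hard, with a number of tasks that depends only on $\kappa$ and $\epsilon$.
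- On overlapping state spaces, we achieve the fraction $(1-\epsilon)N^{-(1-1/\kappa)}$ in expectation. We prove that this exponent is optimal within a factor of three for every $\kappa$.
- We show that policy gradient tolerates mismatch only up to the scale $\kappa-1\asymp1-\gamma$, where $\gamma$ is the discount factor.

### 1.1 Related Works

When tasks differ only in their rewards, MTRL reduces to one MDP, and federated gradient methods converge globally under standard conditions (Yang et al., 2024; Zhu et al., 2024). For different dynamics, Jin et al. (2022) and Labbi et al. (2026) prove convergence up to additive errors governed by distances between transition kernels, rewards or gradients. Our guarantees are multiplicative and require neither close kernels nor a common state space.

Optimizing one policy over several MDPs is NP-hard (Buchholz and Scheftelowitsch, 2019; Steimle et al., 2021). Brown (2021) obtains hardness of approximation from MAX-3SAT using a growing number of MDPs, and Lusena et al. (2001) prove inapproximability for partially observable MDPs. These results place no bound on the mismatch. To our knowledge, no approximation threshold in terms of it was known.

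Several of our tools are borrowed. Alternating between planning and updating state-dependent task weights appears in Su and Petrik (2023), with a local guarantee. Our reduction uses the crossing construction of Guruswami et al. (2003), and the fact that values are linear-fractional in the policy at one state (Dadashi et al., 2019; Müller and Montúfar, 2022). Our policy gradient example is an instance of the myopia discussed by DeWeese and Qu (2026). The new ingredients are the triangular linear program with its random-order analysis, and a way of composing hard instances that controls the mismatch.

## 2 MULTI-TASK REINFORCEMENT LEARNING WITH BOUNDED MISMATCH

### 2.1 Formulation

Task $i\in[N]$ is a finite MDP $(\mathcal S_i,\mathcal A,P_i,R_i,\gamma_i)$ with rewards in $[0,1]$. Its initial distribution $\rho_i$ is positive on $\mathcal S_i$. A policy $\pi$ maps each state of $\mathcal S=\bigcup_i\mathcal S_i$ to a distribution on $\mathcal A$, and induces a kernel $P_i^\pi$ and a reward $R_i^\pi$. We use the unnormalized discounted visitation measure $x_i^\pi=d_i^\pi/(1-\gamma_i)$, which is the unique solution of

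$$x_i^\pi(s)=\rho_i(s)+\gamma_i\sum_{s'\in\mathcal S_i}x_i^\pi(s')P_i^\pi(s\mid s').\tag{1}$$

The objective and its optimum are

$$V(\pi)=\sum_{i}\sum_{s\in\mathcal S_i}x_i^\pi(s)R_i^\pi(s),\qquad V^*=\max_\pi V(\pi).$$

**Assumption 1 (mismatch at most $\kappa$).** There is an optimal policy $\pi^*$ such that, for all $\pi$, all $i,j$ and all $s\in\mathcal S_i\cap\mathcal S_j$,

$$\frac{x_i^{\pi^*}(s)}{x_i^{\pi}(s)}\le\kappa\,\frac{x_j^{\pi^*}(s)}{x_j^{\pi}(s)}.\tag{2}$$

The case $\kappa=1$ is Assumption 2 of Zeng et al. (2021), with the same initial distributions used for training and evaluation. All our negative examples satisfy (2) with *every* policy in place of $\pi^*$. In computational statements, the MDPs are given as tables of rational numbers.

### 2.2 The Limit of Policy Gradient

In decentralized policy gradient (DCPG), agent $i$ holds a softmax parameter $\theta_i$ and runs

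$$\theta_i^{k+1}=\sum_jW_{ij}\theta_j^k+\alpha^k\nabla L_i^\lambda(\theta_i^k),\qquad L_i^\lambda(\theta)=V_i(\pi_\theta)+\frac{\lambda}{|\mathcal S||\mathcal A|}\sum_{s,a}\log\pi_\theta(a\mid s).$$

Here $V_i$ is the value of task $i$, and $W$ is doubly stochastic with second singular value $\sigma_2<1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $1<\kappa\le4$ and $0<1-\gamma\le(\kappa-1)/C$. There are two tasks with mismatch at most $\kappa$ that share four states, two actions, deterministic transitions and the discount factor $\gamma$, and for which*

$$V^*\ge\frac1{1-\gamma},\qquad V(\pi_{\theta_i^k})\le\frac{C}{\kappa-1}\quad\text{for all }i,k.$$

*This holds for DCPG started from the uniform policy, with any $\lambda\in[0,1]$ and any step sizes $0\le\alpha^k\le(\kappa-1)^2(1-\sigma_2)/C$.*

The proof is in Appendix A. For fixed $\kappa>1$, the fraction of the optimum reached tends to zero as $\gamma\to1$. The step sizes prescribed by Zeng et al. are at most $(1-\gamma)^3/8$, so they are covered in this limit.

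The scale $\kappa-1\asymp1-\gamma$ is the right one. Let $A_i^\pi$ be the advantage function of task $i$. Call $\pi$ *first-order stationary* if $\sum_{i:s\in\mathcal S_i}x_i^\pi(s)A_i^\pi(s,a)\le0$ for all $s,a$.

**Proposition 1.** *Under Assumption 1, every first-order stationary policy satisfies $V^*-V(\pi)\le(1-1/\kappa)\sum_i(1-\gamma_i)^{-2}$.*

This loss is small relative to the value range $N/(1-\gamma)$ when $\kappa-1\ll1-\gamma$. Larger mismatch calls for a different algorithm.

## 3 REWEIGHTED LINEAR PROGRAMMING

Fix an order on the tasks. The *owner* $o(s)$ of a state is the first task that contains it. For $s\in\mathcal S_i$, define

$$c_i^\pi(s)=x_i^\pi(s)/x_{o(s)}^\pi(s).$$

If $\kappa=1$, these ratios do not depend on $\pi$. In general we replace them by positive weights $c_i(s)$ with $c_{o(s)}(s)=1$, and we call the remaining weights *free*. At each state we impose only the flow equation of its owner $j=o(s)$:

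$$y(s)=\rho_j(s)+\gamma_j\sum_{s'\in\mathcal S_j}c_j(s')\,y(s')\,P_j^\pi(s\mid s').\tag{3}$$

The surrogate objective is

$$U_c(\pi)=\sum_i\sum_{s\in\mathcal S_i}c_i(s)\,y(s)\,R_i^\pi(s).\tag{4}$$

Lemma 1 shows that (3) has a unique solution and that a linear program maximizes $U_c$. We lower the weights until the surrogate no longer substantially overestimates the value of its own maximizer.

> **Algorithm 1.** Given a task order and $\epsilon\in(0,1)$, set $\eta=\epsilon/N$ and $c=c^{\pi_0}$ for any deterministic policy $\pi_0$. Repeat:
> 1. Compute a deterministic policy $\pi$ maximizing $U_c$.
> 2. If $c^\pi\ge c/(1+\eta)$ entrywise, return $\pi$.
> 3. Replace $c$ by the entrywise minimum of $c$ and $c^\pi$.

The algorithm is centralized and uses the models. It does not need to know $\kappa$.

## 4 APPROXIMATION ANALYSIS

### 4.1 Achievable Ratios

**Theorem 2.** *Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. Suppose Assumption 1 holds.*

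*(a) If all tasks have the same state space, run the algorithm $N$ times, placing each task first once. The best output satisfies*

$$V(\pi)\ge(1-\epsilon)\Big(\frac1\kappa+\frac{1-1/\kappa}{N}\Big)V^*.$$

*(b) For arbitrary state spaces and a uniformly random order,*

$$\mathbb E\,V(\pi)\ge(1-\epsilon)\prod_{k=2}^N\Big(1-\frac{1-1/\kappa}{k}\Big)V^*\ge(1-\epsilon)\,N^{-(1-1/\kappa)}\,V^*.$$

The proof, in Appendix B, traces the optimal reward backward in time. A factor $\kappa$ is lost each time the trace passes to an earlier task in the order. On a common state space this happens at most once. In general it happens only at records of a random permutation, however long the trajectory is.

### 4.2 Lower Bounds

We call a ratio $r$ *NP-hard* on a class of instances if it is NP-hard to distinguish $V^*\ge\tau$ from $V^*<r\tau$, given an instance in the class and a number $\tau$.

**Theorem 3.** *Fix $\kappa>1$ and $\epsilon>0$.*

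*(a) There is a constant $N$ such that the ratio $1/\kappa+\epsilon$ is NP-hard for $N$ tasks with mismatch at most $\kappa$. This holds even when the tasks share their state space, initial distribution and discount factor.*

*(b) For every fixed $N=2^L\ge2$, the ratio $(1+\epsilon)N^{-\beta(\kappa)}$ is NP-hard for $N$ tasks with overlapping state spaces and mismatch at most $\kappa$, where*

$$\beta(\kappa)=\log_2\frac{2\sqrt\kappa}{1+\sqrt\kappa}\ \ge\ \frac{1-1/\kappa}{3}.$$

The proof is in Appendix C. A policy can be evaluated exactly in polynomial time. Hence no polynomial-time algorithm attains these ratios unless P = NP, and no randomized one attains them in expectation unless NP = RP.

Parts (a) of Theorems 2 and 3 identify $1/\kappa$ as the exact threshold for guarantees that hold for all $N$. Parts (b) show that different state spaces, which cause no loss at $\kappa=1$, cost a power of $N$ for every $\kappa>1$.

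## 5 CONCLUSION

The equal-ratio assumption can be relaxed at a cost of exactly $\kappa$ on a common state space, and at a cost of $N^{\Theta(1-1/\kappa)}$ in general. Policy gradient attains neither guarantee. We have not determined the exact exponent between $\beta(\kappa)$ and $1-1/\kappa$, nor the exact threshold for each fixed $N$. Our reduction also uses a discount factor that approaches one with the instance size, so the threshold for a fixed discount factor remains open.

# Supplementary Materials

## A PROOFS FOR SECTION 2.2

### A.1 Proof of Theorem 1

**The example.** Let $b=\sqrt\kappa$ and $\delta=b-1$, so that $(\kappa-1)/3\le\delta\le1$. Let $K=C_0/\delta$ for an absolute constant $C_0\ge1$ chosen below. Taking $C\ge3C_0$ ensures $(1-\gamma)K\le1$.

The states are $X,Y,X',Y'$, and the last two are absorbing.

- The action *go* moves from $X$ to $Y$ or from $Y$ to $X$, and pays $1$ to both tasks.
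- The action *stop* moves from $X$ to $X'$ or from $Y$ to $Y'$.
- Task 1 receives $(1-\gamma)K$ for stopping at $X$ and for every step at $X'$. Task 2 receives the same at $Y$ and $Y'$. All other rewards are zero.

With $Z=b+3$, set $\rho_1=(b,1,1,1)/Z$ and $\rho_2=(1,b,1,1)/Z$.

For each policy, $x_1^\pi$ and $x_2^\pi$ are the images of $\rho_1$ and $\rho_2$ under one nonnegative matrix. Thus $x_1^\pi/x_2^\pi\in[1/b,b]$, and the mismatch is at most $b^2=\kappa$. Each task starts in $\{X,Y\}$ with probability at least $1/2$, so always choosing *go* shows that $V^*\ge1/(1-\gamma)$.

**The gradient.** Let $p$ and $q$ be the probabilities of *go* at $X$ and $Y$. By (1),

$$x_1(X)=\frac{b+\gamma q}{Z(1-\gamma^2pq)},\qquad x_1(Y)=\frac{1+\gamma bp}{Z(1-\gamma^2pq)},$$

$$V_1(p,q)=K\big[1/Z+(1-p)x_1(X)\big]+\big[p\,x_1(X)+q\,x_1(Y)\big].$$

By symmetry $V_2(p,q)=V_1(q,p)$. Write $V=KF+E$, where $F$ and $E$ are the sums over both tasks of the first and second brackets.

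The brackets are rational functions of $(p,q,\gamma,b)$ without poles on the compact set $[0,3/4]^2\times[0,1]\times[1,2]$. So the brackets, $F$, $E$ and all their partial derivatives of order at most two are bounded there by an absolute constant $C_1$. At $\gamma=1$,

$$F=\frac1Z\Big(4+\delta\,\frac{2-p-q}{1-pq}\Big),\qquad \partial_pF=-\frac{\delta(1-q)^2}{Z(1-pq)^2}\le-\frac{\delta}{80}.$$

Choose $C_0=80(2C_1+1)$. At the actual discount factor, for $(p,q)\in[0,3/4]^2$,

$$\partial_pV\le-\frac{K\delta}{80}+C_1K(1-\gamma)+C_1\le-1.\tag{5}$$

The same bound holds for $\partial_qV$. On this square $V\le2C_1K=O(1/(\kappa-1))$. It therefore suffices to show that neither agent leaves the square.

**The iterates.** Let $\ell_i\in\mathbb R^2$ contain agent $i$'s differences $\theta_{s,\mathrm{go}}-\theta_{s,\mathrm{stop}}$ for $s=X,Y$. The update is

$$\ell_i^{k+1}=\sum_jW_{ij}\ell_j^k+\alpha^kG_i(\ell_i^k),\qquad G_i(\ell)_X=2p(1-p)\,\partial_pV_i+\frac\lambda4(1-2p),$$

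with the analogous formula at $Y$. The square corresponds to the convex region $\ell\le\ln3$. On this region each $G_i$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in the sup norm, for some $3\le\Lambda=O(K)$. Put $e_0=3/(16\Lambda)\le1/16$. For large $C$, the step sizes satisfy $\alpha^k\le e_0(1-\sigma_2)/\Lambda$.

Let $\bar\ell=(\ell_1+\ell_2)/2$ and $e=(\ell_1-\ell_2)/2$. We prove by induction that $\bar\ell^k\le1$ and $\|e^k\|_\infty\le e_0$. These bounds hold initially, and they imply $\ell_i^k\le17/16<\ln3$. For the inductive step,

$$\|e^{k+1}\|_\infty\le\sigma_2e_0+\alpha^k\Lambda\le e_0.$$

If $\bar\ell_s^k<0$, then $\bar\ell_s^{k+1}\le\alpha^k\Lambda\le1$. If $\bar\ell_s^k\in[0,1]$, the corresponding probability lies in $[1/2,3/4]$, where the regularization term is nonpositive. Then (5) and the Lipschitz bound give

$$\big(G_1(\ell_1^k)+G_2(\ell_2^k)\big)_s\le-\tfrac38+2\Lambda e_0=0,$$

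so $\bar\ell_s$ does not increase. This completes the induction. ∎

### A.2 Proof of Proposition 1

Write $x_i^*=x_i^{\pi^*}$ and let $w(s)=\min_{i:s\in\mathcal S_i}x_i^*(s)/x_i^\pi(s)$. By (2),

$$0\le x_i^*(s)-w(s)x_i^\pi(s)\le(1-1/\kappa)\,x_i^*(s).$$

The performance difference identity (Kakade and Langford, 2002) states that

$$V^*-V(\pi)=\sum_{s,a}\pi^*(a\mid s)\sum_{i:s\in\mathcal S_i}x_i^*(s)A_i^\pi(s,a).$$

By stationarity, replacing $x_i^*$ with $x_i^*-wx_i^\pi$ does not decrease the right side. The claim follows from $|A_i^\pi|\le1/(1-\gamma_i)$ and $\sum_sx_i^*(s)=1/(1-\gamma_i)$. ∎

## B PROOF OF THEOREM 2

**Lemma 1.** *For all $c$ and $\pi$, equation (3) has a unique solution, which is positive. Moreover:*

1. *$U_c(\pi)$ is a polynomial in the free weights with nonnegative coefficients and degree at most $N-1$.*
2. *$U_{c^\pi}(\pi)=V(\pi)$.*
3. *A deterministic maximizer of $U_c$ exists and can be computed in polynomial time.*

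*Proof.* Write (3) as $y=\tilde\rho+By$, with $\tilde\rho>0$ and $B\ge0$. If $B(s,s')>0$, then $s'\in\mathcal S_{o(s)}$, so $o(s')$ equals or precedes $o(s)$. Grouping states by owner makes $B$ block triangular. The diagonal block of task $j$ contains no free weights and has column sums at most $\gamma_j$. Hence $B$ has spectral radius below one, and $y=\sum_{n\ge0}B^n\tilde\rho$.

Expand (4) as a sum over paths $s_0,\dots,s_n$ and a final task $i$. The sequence $o(s_0),\dots,o(s_n),i$ is nondecreasing in the task order, and a free weight appears exactly at each strict increase. This proves item 1.

For item 2, equation (1) shows that $y(s)=x^\pi_{o(s)}(s)$ solves (3) when $c=c^\pi$.

For item 3, substitute $z(s,a)=y(s)\pi(a\mid s)$. Then (3) and (4) form a linear program in $z\ge0$ with $|\mathcal S|$ equality constraints. Every feasible $z$ has $\sum_az(s,a)>0$ and so defines a policy. By uniqueness, $z$ is the point associated with that policy. The feasible set is thus a continuous image of the compact set of policies. A basic optimal solution has at most $|\mathcal S|$ nonzero entries and at least one per state, so it is deterministic. ∎

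Assume $V^*>0$, since otherwise there is nothing to prove. Stars denote quantities under $\pi^*$. Let $\underline c$ have free weights $c_i^*(s)/\kappa$.

Define a *backward walk* on pairs $(i,s)$ with $s\in\mathcal S_i$. It starts at $(i,s)$ with probability $x_i^*(s)R_i^*(s)/V^*$ and repeats two steps.

1. Replace the current task by $j=o(s)$. If this changes the task, count one *handover*.
2. Stop with probability $\rho_j(s)/x_j^*(s)$, or move to $(j,s')$, for $s'\in\mathcal S_j$, with probability $\gamma_jx_j^*(s')P_j^*(s\mid s')/x_j^*(s)$.

The probabilities in step 2 sum to one by (1). The stopping probability is bounded away from zero, so the walk ends almost surely. Let $H$ be its number of handovers.

**Lemma 2.** *For every task order, $U_{\underline c}(\pi^*)=V^*\,\mathbb E[\kappa^{-H}]$.*

*Proof.* Let $\phi(s)$ be the expectation of $\kappa^{-H}$ for the walk started at $(o(s),s)$. Conditioning on the first move gives, with $j=o(s)$,

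$$x_j^*(s)\phi(s)=\rho_j(s)+\gamma_j\sum_{s'\in\mathcal S_j}\kappa^{-\mathbf 1[o(s')\ne j]}\,x_j^*(s')\,\phi(s')\,P_j^*(s\mid s').$$

Put $y(s)=x^*_{o(s)}(s)\phi(s)$. Then $\underline c_i(s)y(s)=\kappa^{-\mathbf 1[o(s)\ne i]}x_i^*(s)\phi(s)$, so the display says that $y$ solves (3). Substituting in (4) gives the claim. ∎

**Lemma 3.** *For a uniformly random order, $\mathbb E[\kappa^{-H}]\ge\prod_{k=2}^N\big(1-(1-1/\kappa)/k\big)$.*

*Proof.* Order the tasks by independent uniform priorities in $[0,1]$, smallest first. The initial pair of the walk is independent of these priorities. We reveal them in the following sequence.

- First reveal the priority of the initial task.
- Whenever the walk is at a state $s$ before step 1, reveal the unrevealed priorities of the tasks containing $s$, in order of their labels.
- When the walk stops, reveal the rest in order of their labels.

The walk uses only revealed priorities. So the choice of the next task to reveal does not depend on the unrevealed ones, and the revealed sequence consists of $N$ independent uniform variables.

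We claim that after each step 1, the current task has the smallest priority revealed so far. The previous minimizer is the current task before that step, and it contains $s$. All newly revealed tasks also contain $s$. Thus $o(s)$ is the new minimizer, which proves the claim by induction.

Distinct handovers therefore correspond to distinct record minima at positions $k\ge2$ of the revealed sequence. For independent uniform variables, the record events at positions $k$ are independent and have probabilities $1/k$ (Rényi, 1962). Since $\kappa\ge1$, the bound follows. ∎

**Running time.** Every weight held by Algorithm 1 equals $c_i^{\pi'}(s)$ for some deterministic policy $\pi'$. It therefore has polynomial bit length. It also lies in $[1/M,M]$, where $1/M=\min_{i,s}\rho_i(s)\cdot\min_i(1-\gamma_i)$. Weights never increase, and each unsuccessful round divides some weight by more than $1+\eta$. There are thus at most $1+2N|\mathcal S|\ln M/\ln(1+\eta)$ rounds, which is polynomial.

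**Value.** Inequality (2) gives $c^{\pi'}\ge\underline c$ for every policy $\pi'$, so $c\ge\underline c$ throughout. For the returned policy, Lemmas 1 and 2 give

$$V(\pi)=U_{c^\pi}(\pi)\ge\frac{U_c(\pi)}{(1+\eta)^{N-1}}\ge(1-\epsilon)\,U_c(\pi^*)\ge(1-\epsilon)\,V^*\,\mathbb E[\kappa^{-H}].$$

On a common state space, the first task owns every state. Then $H=0$ if the walk starts in that task, and $H=1$ otherwise. Averaging over the choice of the first task gives $1/N+(1-1/N)/\kappa$, which proves (a).

For (b), apply Lemma 3. With $\nu=1-1/\kappa$, Bernoulli's inequality gives $1-\nu/k\ge(1-1/k)^\nu$. The product of these lower bounds over $k=2,\dots,N$ is $N^{-\nu}$. ∎

## C PROOF OF THEOREM 3

We reduce from the following NP-complete problem (Fortune et al., 1980). Given a directed graph $G$ with distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

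### C.1 A Routing Network

Fix $m\ge2$. Choose a sequence of adjacent transpositions $(p_j,p_j+1)$, for $j=1,\dots,J$, that reverses the order of $1,\dots,m$.

The network $\Gamma$ has columns $j=0,\dots,J$, each with vertices $v_{j,1},\dots,v_{j,m}$. For $j\ge1$ and $p\notin\{p_j,p_j+1\}$, it has the edge $v_{j-1,p}\to v_{j,p}$. The other two positions are joined through a fresh copy of $G$ by the edges

$$v_{j-1,p_j}\to s_1,\quad v_{j-1,p_j+1}\to s_2,\quad t_1\to v_{j,p_j+1},\quad t_2\to v_{j,p_j}.$$

*Entrance* $k$ is $v_{0,k}$, and *exit* $k$ is $v_{J,m+1-k}$. Add a self-loop at each non-exit vertex that has no outgoing edge. Let $n$ be the number of vertices of $\Gamma$.

An action selects an outgoing edge, with edges repeated as needed to give a common action set. For a policy and a discount factor $\gamma$, let $T_{kl}$ be the discounted probability of reaching exit $l$ from entrance $k$. That is, a trajectory arriving after $h$ steps is counted with weight $\gamma^h$. The rows of $T$ sum to at most one.

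**Lemma 4.** *If $G$ is a yes-instance, some policy has $T_{kk}\ge\gamma^{n-1}$ for all $k$. If $G$ is a no-instance, every policy has $\sum_kT_{kk}\le1$.*

*Proof.* In a yes-instance, use the two disjoint paths in each copy of $G$. This gives $m$ disjoint paths joining each entrance to its own exit, and one deterministic policy follows all of them.

In a no-instance, suppose that two disjoint paths join entrances $k\ne l$ to their own exits. Each path meets each column once, and their relative order is reversed between the first and last columns. The order can change at column $j$ only if the paths exchange positions $p_j$ and $p_j+1$. This would solve the instance $G$, a contradiction.

Under a deterministic policy, trajectories that reach different exits are disjoint paths. So at most one $T_{kk}$ is nonzero, and the bound holds.

For a randomized policy, fix its choices at all vertices except one non-exit vertex $v$. Decomposing trajectories at their visits to $v$ gives

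$$T_{kl}=T^0_{kl}+\frac{a_k\,f_l}{1-\psi}.$$

Here all quantities are discounted probabilities. The term $T^0_{kl}$ counts trajectories that avoid $v$, and $a_k$ counts first arrivals at $v$. The term $f_l$ counts trajectories from $v$ to exit $l$ that do not return to $v$, and $\psi\le\gamma$ counts first returns.

Only $f_l$ and $\psi$ depend on $\pi(\cdot\mid v)$, and they are linear in it. Hence $\sum_kT_{kk}$ is a ratio of affine functions with positive denominator. It attains its maximum over the simplex at a vertex. Repeating this at each $v$ produces a deterministic policy without decreasing the sum. ∎

### C.2 The Tasks

Fix an integer $L\ge1$ and rationals $b>1$ and $\zeta\in(0,1)$. There is one task for each word $t\in[m]^L$, so $N=m^L$. All tasks use $\gamma=1-\zeta/(nL)$.

Each word $u$ of length at most $L$ has a *hub* state $h_u$. Hubs of length $L$ are absorbing. Task $t$ earns reward $1$ at $h_t$ and nothing elsewhere. Each shorter word $u$ also has a copy $\Gamma_u$ of the network, whose exit $l$ is identified with $h_{ul}$. *Block* $u$ consists of $h_u$ and, if $|u|<L$, the non-exit vertices of $\Gamma_u$.

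Transitions inside the networks are the same for all tasks. From $h_u$ with $|u|<L$, task $t$ moves under any action to entrance $k$ of $\Gamma_u$ with probability

$$p_t(k\mid u)=\begin{cases}\dfrac{b^{\mathbf 1[k=l]}}{m+b-1},&\text{if }ul\text{ is a prefix of }t,\\[2mm]\dfrac1m,&\text{if }u\text{ is not a prefix of }t.\end{cases}$$

The entrance is thus a weak hint about the correct exit. A task that has left its own branch receives no further hints, which limits the growth of the mismatch.

We use two versions of this construction.

- In the **common version**, every task has all blocks as its state space.
- In the **overlapping version**, $\mathcal S_t$ consists of the blocks of the prefixes of $t$ and a private absorbing state. Transitions leaving these blocks are redirected to the private state.

In both versions, task $t$ starts at the root hub with probability $1-\zeta$, and otherwise at a uniform state of $\mathcal S_t$. All $\mathcal S_t$ have equal size, so the initial distributions agree on shared states. For fixed $m,L,b,\zeta$, the construction takes polynomial time.

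**Lemma 5.** *The mismatch is at most $b^{L+1}$ in the common version and at most $b^2$ in the overlapping version.*

*Proof.* Fix tasks $t\ne t'$ and a shared state $s$ in block $w$. Let $\mathcal U$ be the set of prefixes of $w$ of length less than $L$, so $|\mathcal U|\le L$. For $u\in\mathcal U$, let $I_u$ be the smallest interval containing all the ratios $p_t(k\mid u)/p_{t'}(k\mid u)$. It contains $1$, because both distributions sum to one.

The two tasks have the same possible trajectories ending at $s$. Such a trajectory leaves only hubs $h_u$ with $u\in\mathcal U$, each at most once. The ratio of its probabilities under $t$ and $t'$ is the product of the corresponding hub ratios, so it lies in the product interval $I=\prod_{u\in\mathcal U}I_u$. Summing over trajectories with their discount weights gives

$$x_t^\pi(s)/x_{t'}^\pi(s)\in I\qquad\text{for every }\pi.$$

The interval $I$ does not depend on $\pi$. So (2) holds at $s$, for any two policies, with $\kappa=\max I/\min I$. The quantity $\max I_u/\min I_u$ equals

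- $b^2$ if $u$ is the longest common prefix of $t$ and $t'$;
- $b$ if $u$ is a prefix of exactly one of them;
- $1$ otherwise.

The first case occurs at most once, which gives the bound $b^{L+1}$. In the overlapping version, every $u\in\mathcal U$ is a prefix of both words. The second case then never occurs, which gives the bound $b^2$. ∎

**Lemma 6.** *Let $g=mb/(m+b-1)$. In both versions,*

$$(1-\gamma)V^*\ge(1-\zeta)^2g^L\ \text{ for a yes-instance},\qquad(1-\gamma)V^*\le1+\zeta N\ \text{ for a no-instance}.$$

*Proof.* Fix a policy and let $T^u$ be its matrix in $\Gamma_u$. A task with prefix $ul$ travels from $h_u$ to $h_{ul}$ with discounted probability

$$\omega_u(l)=\frac{\gamma}{m+b-1}\Big(\sum_kT^u_{kl}+(b-1)T^u_{ll}\Big).$$

The value of task $t$ from the root, multiplied by $1-\gamma$, is the product of the $L$ numbers $\omega_u(l)$ along $t$.

In a yes-instance, use the policy of Lemma 4 in every block. Then $\omega_u(l)\ge\gamma^nb/(m+b-1)$. The sum of the $m^L$ products is at least $\gamma^{nL}g^L\ge(1-\zeta)g^L$. Each task starts at the root with probability at least $1-\zeta$, which gives the first bound.

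In a no-instance, Lemma 4 gives, for every $u$,

$$\sum_l\omega_u(l)\le\frac{m+(b-1)}{m+b-1}=1.$$

By induction on the depth, the products sum to at most one over all $t$. The uniform starts contribute at most $\zeta N$, which gives the second bound. ∎

### C.3 Choice of Parameters

By Lemma 6 with sufficiently small $\zeta$, every fixed ratio greater than $g^{-L}$ is NP-hard in both versions.

For (a), use the common version. Since $\kappa^{-L/(L+1)}\to1/\kappa$, we can choose $L$ and a rational $b\in(1,\kappa^{1/(L+1)}]$ with $b^{-L}<1/\kappa+\epsilon$. Since $g\to b$ as $m\to\infty$, we can then choose $m$ with $g^{-L}<1/\kappa+\epsilon$. By Lemma 5, the mismatch is at most $b^{L+1}\le\kappa$.

For (b), use the overlapping version with $m=2$ and a rational $b\in(1,\sqrt\kappa\,]$. By Lemma 5, the mismatch is at most $\kappa$. As $b\to\sqrt\kappa$, we have $g^{-L}\to N^{-\beta(\kappa)}$, so the ratio $(1+\epsilon)N^{-\beta(\kappa)}$ is NP-hard.

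Finally, put $\xi=\kappa^{-1/2}$. The function $1-\log_2(1+\xi)$ is convex, and its tangent at $\xi=1$ gives

$$\beta(\kappa)=1-\log_2(1+\xi)\ge\frac{1-\xi}{2\ln2}\ge\frac{1-\xi^2}{4\ln2}\ge\frac{1-1/\kappa}{3}.\qquad∎$$
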